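# EDGEWORTH EXPANSIONS IN TOTAL VARIATION FOR CONSTRAINED ESTIMATORS AND STOCHASTIC PROGRAMS WITH NONDIFFERENTIABLE CONVEX CRITERIA

Claude

*Autonomous unpublished manuscript*

We study estimators that minimize a convex, possibly nondifferentiable criterion, averaged over an i.i.d. sample of size $\nu$, under a convex constraint or penalty. The expected criterion is assumed to be $C^2$ with positive definite Hessian, and the subgradients to have all moments and a nonsingular covariance. Either the gradient satisfies a Doeblin condition, or a suitable random linear term of order $1/\nu$ is added to the objective. If certain mean curvatures of the criterion are smooth, the joint law of the estimator and its multiplier (the pair of least norm, in case of ties) has an Edgeworth expansion of any order, valid in total variation. The polynomials of the expansion do not depend on the constraint, and the error bound is uniform in it. For bounded subgradients we obtain, without the curvature condition, the first-order approximation in total variation, at the rate $\nu^{-1/2}$ if the Hessian is Lipschitz. For these problems the results sharpen the asymptotic normality theorem of Dupačová and Wets.

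*AMS subject classifications.* 62E20, 62F12, 90C15.

*Key words and phrases.* Constrained estimators, stochastic programming, Edgeworth expansion, total variation, Hessian measures, Lagrange multipliers.

## 1. Introduction

Many estimators, like the decisions computed from a sampled stochastic program, are known only as solutions of a problem of the form

$$\text{minimize } E^\nu f_0(x)+g(x)\ \text{ on } R^n,\qquad E^\nu f_0(x)=\frac1\nu\sum_{i=1}^\nu f_0(x,\xi_i). \tag{1.1}$$

Here $g$ is a penalty, or the indicator function $\Psi_S$ of a set of constraints. Classically, one approximates the law of the solution $x^\nu$ by expanding the optimality conditions in a Taylor series. A kink of $f_0$ or a corner of $S$ stops this expansion at the first term. We show that, for a large class of convex problems, the law of $x^\nu$ can nevertheless be expanded to any order.

Our point of departure is Theorem 4.8 of Dupačová and Wets (1988). It asserts that $\sqrt\nu(x^\nu-x^*)$ converges in distribution to $N(0,H^{-1}\Sigma H^{-1})$, where $x^*$ is the true solution, $H$ is the Hessian of $Ef_0$ and $\Sigma$ is the covariance of the subgradients. Among its hypotheses are two on the estimator itself: a remainder in the subgradients, and the variation of the normal vector to $S$, must both be $o_p(\nu^{-1/2})$. The first-order theory has since been developed by Haberman (1989) and Niemiro (1992) for convex criteria, and by Shapiro (1989), King and Rockafellar (1993) and Geyer (1994) for constraints that lead to non-Gaussian limits. For recent results see Davis, Drusvyatskiy and Jiang (2024) and Brunel (2025).

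Less is known beyond convergence in distribution. The expansions of Bhattacharya and Ghosh (1978) require an interior solution and a criterion that is several times differentiable. The Berry–Esseen bounds of Shao and Zhang (2022) require a twice differentiable criterion or a Lipschitz estimating function. For criteria with kinks, the higher-order results known to us concern particular unconstrained estimators. Reiss (1976) treats sample quantiles, and De Angelis, Hall and Young (1993) treat $L_1$-regression. For regression quantiles, Portnoy (2012) approximates the density with relative error $\nu^{-1/2}(\log\nu)^{3/2}$, and Franguridi, Gafarov and Wüthrich (2020) compute the bias. The obstacle to a general theory is that the error in the linear representation of $\sqrt\nu(x^\nu-x^*)$ may be as large as $\nu^{-1/4}$.

We work with the density of the pair $(x^\nu,w^\nu)$, where $w^\nu\in\partial g(x^\nu)$ is the multiplier. Throughout, $f_0$ and $g$ are convex, the sample is i.i.d., $H$ and $\Sigma$ are positive definite, and the subgradients have all moments. Lattice effects are excluded by a Doeblin condition or removed by a small randomization. Section 2 gives examples, and Section 3 derives a formula for the density in a regularized problem. Section 4 contains the two main results.

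Theorem 4.3 assumes in addition that the subgradients are bounded. It states that $\sqrt\nu[H(x^\nu-x^*)+w^\nu-w^*]$, with $w^*=-\nabla Ef_0(x^*)$, converges to $N(0,\Sigma)$ in total variation. Neither of the two hypotheses on the estimator is needed. Theorem 4.4 assumes instead that certain expectations built from the gradient and the curvature of $f_0$ are of class $C^{s+1}$. It gives an expansion with error $O(\nu^{-(s+1)/2})$, uniformly over all Borel sets and over the constraints. In Section 5 we specialize to linear constraints and expand the law of the saddle points and the probabilities of the active sets. Dupačová and Wets also allow nonconvex criteria and estimates of the distribution other than the empirical one; we do not treat these.

Several ingredients have precedents. The density of a smooth estimator was expressed through an expected Jacobian by Skovgaard (1990), Jensen and Wood (1998) and Almudevar, Field and Robinson (2000). Koenker and Bassett (1978) found the density of regression quantiles. The joint density of a penalized estimator and its subgradient appears in Zhou (2014) and, with a random linear term, in Tian Harris et al. (2016). Doeblin's condition is used to expand the law of a sum in total variation by Bally and Caramellino (2016). Our contribution is to split the Jacobian into nonnegative terms that involve at most $n$ observations each. These terms can be expanded through expectations that remain regular when the criterion develops kinks. Their sign then makes a one-sided estimate sufficient for the passage to the original problem.

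## 2. Examples

The first three examples have the form

$$f_0(x,\xi)=d\cdot x+\rho(Y-Tx),\qquad \xi=(Y,\omega), \tag{2.1}$$

where $Y\in R^{n'}$, and the vector $d$, the matrix $T$ and the convex function $\rho$ may depend measurably on $\omega$. We suppose that $\rho$ has Lipschitz constant $L(\omega)$, and that given $\omega$ the vector $Y$ has a $C^{s+2}$ density $\psi$ such that

$$|\partial^\alpha\psi(r\mid\omega)|\le L(\omega)(1+|r|)^{-n'-1}\ \text{ for } |\alpha|\le s+2,\qquad L,\ |d|,\ |T|\text{ have all moments}. \tag{2.2}$$

Proposition 3.4 shows that our curvature condition then holds, however irregular $\rho$ may be. What remains to be checked is that $H$ and $\Sigma$ are nonsingular and, if the estimator is not randomized, the Doeblin condition. The latter asks that a sum of $m_0$ independent gradients have a density component bounded below on a ball, uniformly for $x$ near $x^*$.

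**EXAMPLE 2.1** (Constrained regression quantiles). Let $f_0=\rho(Y-Z\cdot x)$ with $\rho(r)=\max\{\tau r,(\tau-1)r\}$ and $0<\tau<1$. Then $H=E\{ZZ^T\psi(Z\cdot x^*\mid Z)\}$, and on the event $Y>Z\cdot x$ the gradient equals $-\tau Z$. The Doeblin condition therefore holds with $m_0=1$ if, on some ball, both the density of $Z$ and the conditional probability of this event are bounded below. The same reasoning applies to Huber's function. If the model has an intercept, one coordinate of the quantile gradient takes only two values, and our results apply to the randomized estimator only.

**EXAMPLE 2.2** (Constrained spatial median). Let $f_0=|Y-x|$ with $n\ge2$ and $\psi(x^*)>0$. For $x$ near $x^*$ the law of the gradient dominates a fixed multiple of the uniform law on the sphere, so the Doeblin condition holds with $m_0=2$.

**EXAMPLE 2.3** (Stochastic programs with recourse). Let $\rho(r)=\min\{q\cdot y\mid Wy=r,\ y\ge0\}$, with a nonempty bounded dual feasible set. The Doeblin condition holds if the first-stage cost $d$ is independent of the other data and has a density bounded below on a ball. If only $Y$ is random, the gradient takes finitely many values and we need the randomization.

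**EXAMPLE 2.4** (A lattice obstruction). Let $f_0=\frac12(x-\xi)^2$ and $g=0$, with $\xi$ a Bernoulli variable. All the smoothness and moment conditions hold. But $x^\nu$ is discrete, so its law is at total variation distance 1 from every normal law. Some condition that excludes this behavior is unavoidable.

## 3. Densities: The distribution of optimal solutions

Let $\xi_1,\xi_2,\dots$ be independent with common law $P$, and let $\mu$ denote the underlying probability. Fix a point $x^*$ and an integer $s\ge0$. Subtracting $f_0(x^*,\xi)$ does not change the solutions, so we take $f_0(x^*,\xi)=0$. We write $\langle v\rangle=1+|v|$, and $\varphi_\Sigma$ for the density of $N(0,\Sigma)$.

**ASSUMPTION 3.1** (Convexity and moments). The function $f_0$ is finite and convex in $x\in R^n$, and measurable in $\xi$. On an open ball $V$ centered at $x^*$, its subgradients are bounded in norm by a function $\beta(\xi)$ with moments of all orders. The function $Ef_0$ is $C^2$ on $V$, with gradient $\lambda(x)$ and Hessian $H(x)$. The matrices $H=H(x^*)$ and $\Sigma=\operatorname{cov}\nabla f_0(x^*,\xi)$ are positive definite.

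For each $x\in V$ the gradient $\nabla f_0(x,\xi)$ exists a.s., because the differences between right and left partial derivatives are nonnegative and have mean 0. Let $Q_x$ be its law and $\Sigma(x)$ its covariance. By dominated convergence, $Q_x$ and its moments are continuous in $x$. We set $w^*=-\lambda(x^*)$ and $z^*=x^*+w^*$.

We shall minimize $F^\nu+g$, where

$$F^\nu(x)=E^\nu f_0(x)+\nu^{-1}U\cdot x$$

and $U$ is independent of the sample.

**ASSUMPTION 3.2** (Absence of lattice effects). One of the following holds.

(i) $U=0$, and there are an integer $m_0$ and a number $c_0>0$ such that, for every $x\in V$, the convolution $Q_x^{*m_0}$ dominates $c_0$ times Lebesgue measure on some ball of radius $c_0$.

(ii) $EU=0$, and the characteristic function of $U$ is $C^\infty$ with compact support. On this support, the characteristic function of $Q_{x^*}$ has modulus less than 1 except at 0.

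In case (i) the problem is exactly (1.1). Case (ii) can always be arranged. It suffices to give $U$ a density proportional to the square of the Fourier transform of a smooth even bump function with small support.

The constraint or penalty may depend on $\nu$. Fix $K\ge0$, and let $\mathcal G_\nu$ be the class of proper l.s.c. convex functions $g$ such that the graph of $\partial g$ contains a point $(x_0,w_0)$ within distance $K\nu^{-1/2}$ of $(x^*,w^*)$. This class contains every such function for which $x^*$ minimizes $Ef_0+g$. When $w^*=0$ and $K\ge\sqrt n$, it also contains the lasso penalty $\nu^{-1/2}\|x\|_1$.

An *optimal pair* for a finite convex function $F$ is a pair $(x,w)$ with

$$-w\in\partial F(x),\qquad w\in\partial g(x).$$

The first components of these pairs are the minimizers of $F+g$. The pairs are the saddle points of $F(x)+w\cdot x-g^*(w)$, so they form a product of two closed convex sets. We denote by $(x^\nu,w^\nu)$ the *optimal pair of least norm* for $F^\nu$. If there is no optimal pair, any event concerning $(x^\nu,w^\nu)$ is understood not to occur.

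To describe curvature without second derivatives, we use approximation. A *smoothing* of $f_0$ is a sequence $f^j(x,\xi)$, convex and $C^2$ in $x$ and measurable in $\xi$, that converges pointwise to $f_0$ and satisfies $|\nabla f^j|\le\beta$ and $|\nabla^2f^j|\le C_j\beta$ on $V$. Mollification provides one, after $V$ has been made smaller. Its *curvature moments* are

$$\Theta^j_{\alpha,M}(x)=E\{(\nabla f^j(x,\xi))^\alpha\,M(\nabla^2f^j(x,\xi))\},$$

where $\alpha$ is a multi-index and $M$ is a minor of order $0,1,\dots,n$. The minor of order 0 is the constant 1.

**ASSUMPTION 3.3** (Mean curvatures). For some smoothing, and for all $M$ and $|\alpha|\le n+s+3$, the functions $\Theta^j_{\alpha,M}$ converge in the sense of distributions on $V$ to functions $\Theta_{\alpha,M}$ of class $C^{s+1}$.

The limits include the moments of $Q_x$ and the entries of $H(x)$. In general they are averages of Hessian measures, for which see Fu (1989) and Colesanti and Hug (2000); we need nothing from that theory. They record curvature that pointwise derivatives miss. For the spatial median in the plane, $\det\nabla^2f_0$ vanishes wherever it exists, whereas the corresponding curvature moment is $\pi\psi(x)$.

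**PROPOSITION 3.4.** *Under* (2.1) *and* (2.2), *Assumption* 3.3 *holds. So does Assumption* 3.1, *provided that $H$ and $\Sigma$ are nonsingular.*

PROOF. Take $\beta=|d|+L|T|(1+|T|)$, and replace $\rho$ by its mollifications $\rho^j$. Then

$$\Theta^j_{\alpha,M}(x)=E\int(d-T^T\nabla\rho^j(r))^\alpha\,M(T^T\nabla^2\rho^j(r)T)\,\psi(r+Tx\mid\omega)\,dr .$$

Every minor of a positive semidefinite matrix $A$ is bounded in absolute value by $\det(I+A)$. The integral of $\det(I+\nabla^2\rho^j)$ over a unit cube is the volume of the image of that cube under the injective map $r\mapsto r+\nabla\rho^j(r)$. It is therefore at most $(1+2L)^{n'}$.

Derivatives in $x$ fall on $\psi$ only. Summing over cubes, and using (2.2) and the Cauchy–Binet formula, we find that the $\Theta^j_{\alpha,M}$ are bounded in $C^{s+2}(V)$. A subsequence converges in $C^{s+1}(V)$. In particular the Hessians of $Ef^j$ converge uniformly, so $Ef_0$ is $C^2$. □

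From now on Assumptions 3.1 and 3.2 are in force. Let $V_0\subset V$ be the closed ball of radius $2r_0$ about $x^*$, with $r_0$ so small that $H(x)$ and $\Sigma(x)$ are uniformly positive definite on $V_0$. The positive constants $c$ and $C$, and those implied by $O(\cdot)$, may depend on $f_0$, $P$, $x^*$, the law of $U$, $s$ and $K$. They do not depend on $\nu$, on $g\in\mathcal G_\nu$, or on the auxiliary parameters $\varepsilon$ and $\eta$ introduced below. We take $\nu$ larger than such a constant.

**LEMMA 3.5.** *Suppose that finitely many curvature moments of a smoothing converge in the sense of distributions to continuous functions. After adjoining an independent random vector to $\xi$, one can choose a smoothing on a neighborhood of $V_0$ for which these moments converge to the same limits uniformly on $V_0$.*

PROOF. Let $\zeta$ be independent of $\xi$, with a $C^\infty$ density of compact support. The curvature moments of $f^j(x-\delta\zeta,\xi)$ are the convolutions of the $\Theta^j_{\alpha,M}$ with the density of $\delta\zeta$. For fixed small $\delta$, they converge uniformly on $V_0$ to the corresponding convolutions of the $\Theta_{\alpha,M}$. These in turn converge uniformly to $\Theta_{\alpha,M}$ as $\delta\to0$. Choose a diagonal sequence. It converges pointwise to $f_0$, because pointwise convergence of finite convex functions is locally uniform. □

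Next we need a local expansion for sums of gradients. Let

$$\mathcal E(x,h,v)=\varphi_{\Sigma(x)}(v)\sum_{l=0}^sh^lP_l(x,v)$$

be the classical Edgeworth series of $Q_x$. Each $P_l(x,\cdot)$ is a polynomial with the parity of $l$. Its coefficients are polynomials in $\Sigma(x)^{-1}$ and in the moments of $Q_x$ of order at most $l+2$. We have $P_0=1$ and, with $X=\nabla f_0(x^*,\xi)-\lambda(x^*)$,

$$P_1(x^*,v)=\tfrac16E\{(X\cdot\Sigma^{-1}v)^3-3(X\cdot\Sigma^{-1}v)(X\cdot\Sigma^{-1}X)\}.$$

In case (i) of Assumption 3.2, let $U_\eta$ be $N(0,\eta^2I)$ and independent of everything else. In case (ii), let $U_\eta=U$. In both cases $U_\eta$ has a bounded Lipschitz density $k$. Let $q_m(x,\cdot)$ be the continuous density of

$$m^{-1/2}\Big(\sum_{i=1}^m[\nabla f_0(x,\xi_i)-\lambda(x)]+U_\eta\Big). \tag{3.1}$$

**LEMMA 3.6.** *If $r_0$ is small enough, then uniformly for $x\in V_0$, $v\in R^n$, large $m$ and $0<\eta\le m^{-s-1}$,*

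$$q_m(x,v)=E\,\mathcal E(x,m^{-1/2},v-m^{-1/2}U)+O(m^{-(s+1)/2}\langle v\rangle^{-n-1})+\vartheta,$$

*where $0\le\vartheta\le C\eta^{-n}e^{-cm}$.*

PROOF. Let $Q$ be $Q_x$ centered, let $\chi$ be its characteristic function, and let $\hat{\mathcal E}$ be the Fourier transform of $\mathcal E(x,m^{-1/2},\cdot)$. We apply Theorem 9.10 of Bhattacharya and Ranga Rao (1976) with moments of order $n+s+3$, and move the terms of order higher than $s$ into the remainder. It gives

$$|\partial_\theta^\alpha[\chi(\theta/\sqrt m)^m-\hat{\mathcal E}(\theta)]|\le Cm^{-(s+1)/2}e^{-c|\theta|^2},\qquad|\theta|\le c_1\sqrt m,\quad|\alpha|\le n+1. \tag{3.2}$$

The constants depend only on $n$, $s$, an upper bound for these moments and a lower bound for $\Sigma(x)$. Outside this ball, the derivatives of $\hat{\mathcal E}$ have integrals $O(e^{-cm})$. Recall also that $\sup_v\langle v\rangle^{n+1}|q(v)|$ is bounded by a constant times the sum of the $L^1$ norms of $\partial^\alpha\hat q$, $|\alpha|\le n+1$.

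Consider case (ii). For small $r_0$, we have $|\chi|\le1-c$ on the part of the support of $\hat k$ where $|\theta|\ge c_1$. On that compact set, $\chi^m$ and its derivatives of order at most $n+1$ are $O(e^{-cm})$. Together with (3.2), this proves the assertion with $\vartheta=0$.

Consider case (i). Write $Q^{*m_0}=\Gamma+\Gamma'$, where $\Gamma'\ge0$ and $\Gamma$ is a translate of a fixed measure of mass $c_2\in(0,1)$ with a $C^\infty$ density of compact support. The translation is bounded, by Markov's inequality. Let $m=Nm_0+i$ with $0\le i<m_0$, and remove from $Q^{*m}$ the nonnegative measure $\Gamma'^{*N}*Q^{*i}$. The mass of this measure, and the derivatives of its transform up to order $n+1$, are $O(e^{-cm})$. What remains has transform

$$\hat\Gamma\,\chi^i\sum_{l=0}^{N-1}\chi^{m_0l}\,(\hat\Gamma')^{N-1-l}.$$

For $|\theta|\ge c_1$ we have $|\chi^{m_0}|\le1-c_2+|\hat\Gamma|\le1-c$. Hence this transform and its derivatives up to order $n+1$ are $O(e^{-cm}\langle\theta\rangle^{-n-1})$ there.

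By (3.2), the remaining measure, rescaled by $m^{-1/2}$, has density $\mathcal E(x,m^{-1/2},v)+O(m^{-(s+1)/2}\langle v\rangle^{-n-1})$. Convolution with the law of $m^{-1/2}U_\eta$ preserves this estimate, because $\eta\le m^{-s-1}$. The same convolution turns the removed measure into the term $\vartheta$. □

Put $F^\nu_\eta(x)=E^\nu f_0(x)+\nu^{-1}U_\eta\cdot x$, with $0<\eta\le\nu^{-s-1}$.

**LEMMA 3.7.** *With probability at least $1-C\nu^{-(s+1)/2}$, the function $F^\nu_\eta$ has optimal pairs, and all of them satisfy $|x+w-z^*|<r_0$.*

PROOF. Fix a small $\delta>0$. There are a finite subset of $V$ and a number $\delta'>0$ such that any finite convex function $F$ within $\delta'$ of $Ef_0$ on this subset satisfies

$$|u-\lambda(x)|\le\delta\quad\text{for all }x\in V_0,\ u\in\partial F(x). \tag{3.3}$$

Otherwise a sequence of functions violating (3.3) would converge to $Ef_0$ on a dense subset of $V$, contrary to Theorems 10.8 and 24.5 of Rockafellar (1970). By Rosenthal's and Markov's inequalities, $F=F^\nu_\eta$ satisfies (3.3) with the stated probability.

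For large $\nu$ we have $|\lambda(x_0)+w_0|\le\delta$. Suppose that $H(x)\ge cI$ on $V_0$, and let $r=3\delta/c$. Then (3.3) gives

$$(u+w_0)\cdot(x-x_0)\ge\delta|x-x_0|,\qquad u\in\partial F(x),$$

when $|x-x_0|=r$. By monotonicity along rays, the same holds when $|x-x_0|\ge r$. Since $g(x)\ge g(x_0)+w_0\cdot(x-x_0)$, the function $F+g$ is coercive, and optimal pairs exist.

Any optimal pair satisfies $(-w+w_0)\cdot(x-x_0)\le0$, so $|x-x_0|<r$. Then $|w+\lambda(x)|\le\delta$ by (3.3). It remains to choose $\delta$ small enough. □

Following Minty (1962), we parametrize the graph of $\partial g$ by $z=x+w$. Thus $x=\operatorname{prox}(z)$ and $w=z-\operatorname{prox}(z)$, where $\operatorname{prox}=(I+\partial g)^{-1}$. This map is nonexpansive. At almost every $z$ its Jacobian $\Pi$ is symmetric, with $0\le\Pi\le I$. For $\varepsilon>0$ set

$$x_\varepsilon(z)=\operatorname{prox}(z)+\varepsilon(z-\operatorname{prox}(z)),\qquad w_\varepsilon(z)=z-\operatorname{prox}(z)+\varepsilon x_\varepsilon(z).$$

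The next lemma is Tikhonov regularization in these coordinates.

**LEMMA 3.8.** *Let $F$ be finite and convex on $R^n$.*

(i) *Exactly one point $z=z_\varepsilon(F)$ satisfies $-w_\varepsilon(z)\in\partial F(x_\varepsilon(z))$.*

(ii) *If finite convex functions $F_j$ converge pointwise to $F$, then $z_\varepsilon(F_j)\to z_\varepsilon(F)$.*

(iii) *As $\varepsilon\to0$, $z_\varepsilon(F)$ tends to the sum of the components of the optimal pair of least norm. If there is no optimal pair, then $|z_\varepsilon(F)|\to\infty$.*

PROOF. With $x=x_\varepsilon(z)$ and $w=z-\operatorname{prox}(z)$, the condition in (i) is equivalent to

$$-w-\varepsilon x\in\partial F(x),\qquad w\in\partial g(x-\varepsilon w),\qquad z=x+(1-\varepsilon)w. \tag{3.4}$$

Let $g_\varepsilon$ be the Moreau envelope of $g$. The two inclusions say that $w=\nabla g_\varepsilon(x)$ and that $x$ minimizes the finite, strongly convex function $F+g_\varepsilon+\frac\varepsilon2|\cdot|^2$. This proves (i). It also proves (ii), since the convergence of $F_j$ is locally uniform.

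If $(\bar x,\bar w)$ is an optimal pair, adding the monotonicity inequalities for $\partial F$ and $\partial g$ gives $x\cdot(x-\bar x)+w\cdot(w-\bar w)\le0$. Hence $|(x,w)|\le|(\bar x,\bar w)|$. Moreover, if $z_\varepsilon(F)$ stays bounded along a sequence $\varepsilon\to0$, then so does $(x,w)$, and by (3.4) its cluster points are optimal pairs. These two facts prove (iii). □

The lemma also shows that $(x^\nu,w^\nu)$ is measurable.

Now take a smoothing, and let $F^\nu_{\eta,j}$ be $F^\nu_\eta$ with $f^j$ in place of $f_0$. We compute the density $p_j$ of $\sqrt\nu(z_\varepsilon(F^\nu_{\eta,j})-z^*)$ on the ball $\mathcal B=\{|t|<r_0\sqrt\nu\}$. Let $h=\nu^{-1/2}$ and $0<\varepsilon\le h$. For $t\in\mathcal B$ and $z=z^*+ht$, put

$$x=x_\varepsilon(z)\in V_0,\quad w=w_\varepsilon(z),\quad B=\Pi+\varepsilon(I-\Pi),\quad D=I-\Pi+\varepsilon B.$$

Thus $B$ and $D$ are the Jacobians of $x_\varepsilon$ and $w_\varepsilon$. Put also

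$$u_i=\nabla f^j(x,\xi_i),\quad A_i=\nabla^2f^j(x,\xi_i),\quad W_r=\sum_{i\le r}(u_i-\lambda(x)),\quad y_h=\sqrt\nu(\lambda(x)+w).$$

Let $\gamma=(\gamma_1,\dots,\gamma_r)$ range over the finite sequences of positive integers with sum $|\gamma|\le n$, including the empty one. Define $\Delta_\gamma$ as the coefficient of $\tau_1^{\gamma_1}\cdots\tau_r^{\gamma_r}$ in $\det((\tau_1A_1+\dots+\tau_rA_r)B+D)$. Finally, set

$$c_\gamma=\binom\nu r\nu^{-|\gamma|}=\frac{h^{2(|\gamma|-r)}}{r!}\prod_{0\le i<r}(1-ih^2),\qquad\sigma_r=(1-rh^2)^{-1/2}. \tag{3.5}$$

**THEOREM 3.9** (Density). *For almost every $t\in\mathcal B$,*

$$p_j(t)=\sum_\gamma c_\gamma\sigma_r^n\,E\{\Delta_\gamma\;q^j_{\nu-r}(x,-\sigma_r(y_h+hW_r))\}, \tag{3.6}$$

*where $q^j_m$ is the density of* (3.1) *with $\nabla f^j$ in place of $\nabla f_0$. Each $\Delta_\gamma$ is nonnegative. It is a linear combination of products $M_1(A_1)\cdots M_r(A_r)$, where $M_i$ is a minor of order $\gamma_i$, with coefficients that are polynomials in $B$ and $D$.*

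PROOF. Condition on the sample, and let $\Phi(z)=\sum_{i\le\nu}\nabla f^j(x_\varepsilon(z),\xi_i)+\nu w_\varepsilon(z)$. This map is locally Lipschitz. By Lemma 3.8(i) it is a bijection of $R^n$, and $z_\varepsilon(F^\nu_{\eta,j})=\Phi^{-1}(-U_\eta)$. The change of variables formula gives

$$p_j(t)=\nu^{n/2}E\Big\{k\Big(-\sum_{i\le\nu}u_i-\nu w\Big)\Big|\det\Big(\nu^{-1}\sum_{i\le\nu}A_iB+D\Big)\Big|\Big\}.$$

The matrices $B$ and $D$ are positive definite and commute, so $DB^{-1}$ is symmetric and positive definite. Furthermore,

$$\det\Big(\sum_i\tau_iA_iB+D\Big)=\det B\,\det\Big(\sum_i\tau_iA_i+DB^{-1}\Big).$$

Write $DB^{-1}$ and each $A_i$ as a sum of matrices $vv^T$. The Cauchy–Binet formula then shows that this polynomial in $\tau_1,\dots,\tau_\nu$ has nonnegative coefficients. In particular, the absolute value can be omitted.

Set $\tau_i=1/\nu$. There are $\binom\nu r$ monomials whose nonzero exponents, read in order, form $\gamma$. By symmetry they contribute equally to the expectation. In the one that involves $\xi_1,\dots,\xi_r$, integrate over the other $\nu-r$ observations. This yields (3.6).

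The last assertion follows by expanding the determinant multilinearly in its rows and applying the formulas of Laplace and Cauchy–Binet. □

## 4. Asymptotics, expansions in total variation

We now study the law of

$$t^\nu=\sqrt\nu(x^\nu+w^\nu-z^*).$$

For $t\in R^n$ let

$$a(t)=\sqrt\nu(\operatorname{prox}(z^*+t/\sqrt\nu)-x^*),\qquad b(t)=t-a(t),\qquad\Pi(t)=\nabla a(t). \tag{4.1}$$

Then $\sqrt\nu(x^\nu-x^*)=a(t^\nu)$ and $\sqrt\nu(w^\nu-w^*)=b(t^\nu)$. A bound in total variation for $t^\nu$ therefore carries over to the estimator and its multiplier. The function $g$ will enter the approximations only through (4.1).

In the regularized problem we write $a=\sqrt\nu(x-x^*)$ and $b=\sqrt\nu(w-w^*)$. On $\mathcal B$ these differ from $a(t)$ and $b(t)$ by $O(\varepsilon\sqrt\nu)=O(1)$. We have

$$y_h=\Big(\int_0^1H(x^*+\tau ha)\,d\tau\Big)a+b. \tag{4.2}$$

For any symmetric matrix $\bar H$ with $cI\le\bar H\le CI$,

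$$1+|a|+|b|\le C\langle t\rangle\le C'\langle\bar Ha+b\rangle. \tag{4.3}$$

It suffices to prove this for $(a(t),b(t))$, and in that case it holds for all $t\in R^n$. Let $(a_0,b_0)=\sqrt\nu(x_0-x^*,w_0-w^*)$, a vector of norm at most $K$. The first inequality holds because prox is nonexpansive. For the second, monotonicity of $\partial g$ gives

$$(\bar H(a-a_0)+b-b_0)\cdot(a-a_0)\ge c|a-a_0|^2.$$

This bounds $|a|$, and then $|b|$, by a multiple of $\langle\bar Ha+b\rangle$.

The first lemma expands one term of (3.6). The second removes the three regularizations.

**LEMMA 4.1.** *Fix $\gamma$, and fix $t\in\mathcal B$ at which $\Pi$ exists. Suppose that $\limsup_jE\{\Delta_\gamma\langle W_r\rangle^{n+s+2}\}\le C$, and that the limits*

$$\kappa_{\gamma\alpha}=\lim_jE\{\Delta_\gamma(W_r+U)^\alpha\},\qquad|\alpha|\le s,$$

*exist. Then every cluster point, as $j\to\infty$, of the term of index $\gamma$ in* (3.6) *has the form $G_\gamma+O(h^{s+1}\langle t\rangle^{-n-1})+\vartheta$, where $0\le\vartheta\le C\eta^{-n}e^{-c\nu}$ and*

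$$G_\gamma=c_\gamma\sigma_r^n\sum_{|\alpha|\le s}\frac{(-\sigma_rh)^{|\alpha|}}{\alpha!}\,\kappa_{\gamma\alpha}\,(\partial_v^\alpha\mathcal E)(x,\sigma_rh,-\sigma_ry_h). \tag{4.4}$$

PROOF. We have $\nabla f^j(x,\xi)\to\nabla f_0(x,\xi)$ a.s. [Rockafellar (1970), Theorem 24.5], and $k$ is bounded and Lipschitz. So $q^j_{\nu-r}(x,\cdot)$ converges uniformly to $q_{\nu-r}(x,\cdot)$ and may be replaced by it.

Apply Lemma 3.6 with $m=\nu-r$, for which $m^{-1/2}=\sigma_rh$. The last argument of $\mathcal E$ becomes $-\sigma_ry_h-\sigma_rh(W_r+U)$. A Taylor expansion of order $s$ at $-\sigma_ry_h$ produces (4.4).

Since $\Delta_\gamma\ge0$ and $\langle v+v'\rangle^{-1}\le\langle v\rangle^{-1}\langle v'\rangle$, the Taylor remainder and the $O$-term of Lemma 3.6 together contribute at most

$$Ch^{s+1}\langle y_h\rangle^{-n-1}E\{\Delta_\gamma\langle W_r\rangle^{n+s+2}\}.$$

Now use (4.2) and (4.3). The term $\vartheta$ keeps its sign, again because $\Delta_\gamma\ge0$. □

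**LEMMA 4.2.** *Fix $\nu$ and $g$. Suppose that $\liminf_jp_j\ge\ell_\varepsilon$ a.e. on $\mathcal B$ for all small $\varepsilon$ and $\eta$, where $\ell_\varepsilon$ does not depend on $\eta$ and converges boundedly a.e. to $\ell$ as $\varepsilon\to0$. Then, for every Borel set $A$,*

$$0\le\mu(t^\nu\in A)-\int_{A\cap\mathcal B}\ell\,dt\le1-\int_{\mathcal B}\ell\,dt.$$

PROOF. Let $\phi\ge0$ be continuous with compact support in $\mathcal B$. By Fatou's lemma and Lemma 3.8(ii),

$$E\,\phi(\sqrt\nu(z_\varepsilon(F^\nu_\eta)-z^*))\ge\int\phi\,\ell_\varepsilon\,dt.$$

Let $\eta\to0$, using Lemma 3.8(ii) again, and then let $\varepsilon\to0$, using Lemma 3.8(iii). It follows that the law of $t^\nu$ minus $\ell1_{\mathcal B}\,dt$ is a nonnegative measure. Its total mass is at most $1-\int_{\mathcal B}\ell\,dt$. □

Our first result does not use Assumption 3.3.

**THEOREM 4.3** (Normality in total variation). *Suppose that Assumptions* 3.1 *and* 3.2 *hold with $\beta$ bounded. Then*

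$$\sup_{g\in\mathcal G_\nu}\ \sup_{A\text{ Borel}}\Big|\mu\big(\sqrt\nu[H(x^\nu-x^*)+w^\nu-w^*]\in A\big)-\int_A\varphi_\Sigma\Big|\to0.$$

*If $H(\cdot)$ is Lipschitz near $x^*$, the left side is $O(\nu^{-1/2})$.*

PROOF. Take $s=0$. For any smoothing, $E\nabla^2f^j=\nabla^2Ef^j$ converges to $H(\cdot)$ in the sense of distributions. By Lemma 3.5 we may assume that the convergence is uniform on $V_0$. The derivatives of $E\{\nabla f^j(\nabla f^j)^T\}$ are bounded by $C\operatorname{tr}E\nabla^2f^j$, because $\beta$ is bounded and $\nabla^2f^j\ge0$. Passing to the limit, we see that $\Sigma(\cdot)$ is Lipschitz on $V_0$.

All terms of (3.6) are nonnegative, so for a lower bound we may keep only those with $\gamma=(1,\dots,1)$. For these, $\Delta_\gamma$ is a symmetric multilinear form $\Delta_{[r]}(A_1,\dots,A_r)$. Taking all the $A_i$ equal in its definition gives

$$\sum_{r=0}^n\frac1{r!}\Delta_{[r]}(A,\dots,A)=\det(AB+D). \tag{4.5}$$

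By independence, $E\Delta_{[r]}\to\Delta_{[r]}(H(x),\dots,H(x))$. Since $W_r$ is bounded, Lemma 4.1 applies. With (3.5) and (4.5), it yields

$$\liminf_jp_j(t)\ge\det(H(x)B+D)\,\varphi_{\Sigma(x)}(y_h)-Ch\langle t\rangle^{-n-1}.$$

Let $\delta(\cdot)$ be the modulus of continuity of $H(\cdot)$ on $V_0$. By (4.2) and (4.3), the right side is at least

$$\ell_\varepsilon(t)=\det(HB+D)\,\varphi_\Sigma(Ha+b)-Ch\langle t\rangle^{-n-1}-C\delta(Ch\langle t\rangle)e^{-c|t|^2}.$$

The integral of the last two terms tends to 0, and is $O(h)$ if $H(\cdot)$ is Lipschitz.

The Lipschitz map $t\mapsto y=Ha(t)+b(t)$ is a bijection of $R^n$. Indeed, this equation says that $x^*+ha(t)$ is the unique minimizer of

$$\tfrac12(x-x^*)\cdot H(x-x^*)-(w^*+hy)\cdot x+g(x),$$

and it then determines $b(t)$. The Jacobian determinant of the map is $\det(H\Pi+I-\Pi)\ge0$. Hence the first term of $\ell_\varepsilon$ converges, as $\varepsilon\to0$, to a probability density whose image under this map is $N(0,\Sigma)$. By (4.3), its mass outside $\mathcal B$ is $O(e^{-c\nu})$. Lemma 4.2 completes the proof. □

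If $\sqrt\nu(w^\nu-w^*)\to0$ in probability, which is condition (ii) in Assumption 4.7 of Dupačová and Wets (1988), we recover the conclusion of their Theorem 4.8. Theorem 4.3 identifies the quantity that remains Gaussian when that condition fails. We now come to the main result.

**THEOREM 4.4** (Expansion). *Under Assumptions* 3.1, 3.2 *and* 3.3, *there are polynomials $R_0,\dots,R_s$ in two vectors and two matrices, independent of $\nu$ and $g$, with the following property. For all large $\nu$, all $g\in\mathcal G_\nu$ and all Borel sets $A$,*

$$\Big|\mu(t^\nu\in A)-\sum_{l=0}^s\nu^{-l/2}\int_A\varphi_\Sigma(Ha+b)\,R_l(a,b,\Pi,I-\Pi)\,dt\Big|\le C\nu^{-(s+1)/2}, \tag{4.6}$$

*where $a$, $b$ and $\Pi$ are the functions of $t$ defined in* (4.1). *The constant $C$, and the threshold for $\nu$, do not depend on $g$ or $A$.*

PROOF. By Lemma 3.5, we may assume that the curvature moments in Assumption 3.3 converge uniformly on $V_0$. By independence and the last assertion of Theorem 3.9, the expectations $E\{\Delta_\gamma W_r^\alpha\}$, $|\alpha|\le n+s+3$, converge uniformly to polynomials in $B$, $D$ and the values at $x$ of the functions $\Theta$.

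One of the numbers $n+s+2$ and $n+s+3$ is even, and $\Delta_\gamma\ge0$. These moments therefore also bound $E\{\Delta_\gamma\langle W_r\rangle^{n+s+2}\}$. So Lemma 4.1 applies to every $\gamma$. Each $\kappa_{\gamma\alpha}$ is a polynomial in $B$ and $D$ whose coefficients are $C^{s+1}$ functions of $x$.

Hold $a,b,B,D$ fixed, and regard $G=\sum_\gamma G_\gamma$ as a function of $h$ through $x=x^*+ha$, (3.5) and (4.2). Its definition involves neither $\nu$ nor $g$, and it is of class $C^{s+1}$ on $[0,\nu^{-1/2}]$. At $h=0$ we have $x=x^*$, $\sigma_r=1$ and $y_0=Ha+b$. Consequently

$$G^{(l)}(0)/l!=\varphi_\Sigma(Ha+b)\,R_l(a,b,B,D),$$

where $R_l$ is a polynomial. Throughout the interval,

$$|G^{(s+1)}(h)|\le C(1+|a|+|b|)^Ce^{-c|y_h|^2}\le C\langle t\rangle^{-n-1},$$

because (4.3) applies to the matrix in (4.2) for every such $h$.

Return to $h=\nu^{-1/2}$, and let

$$\tilde p_\varepsilon(t)=\varphi_\Sigma(Ha+b)\sum_{l\le s}h^lR_l(a,b,B,D).$$

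Taylor's formula and Lemma 4.1 give, a.e. on $\mathcal B$,

$$\liminf_jp_j\ge\tilde p_\varepsilon-Ch^{s+1}\langle t\rangle^{-n-1}, \tag{4.7}$$

$$\limsup_jp_j\le\tilde p_\varepsilon+Ch^{s+1}\langle t\rangle^{-n-1}+C\eta^{-n}e^{-c\nu}. \tag{4.8}$$

As $\varepsilon\to0$, $\tilde p_\varepsilon$ converges boundedly a.e. to the signed density $\tilde p$ that appears in (4.6). By (4.3), the integral of $|\tilde p|$ outside $\mathcal B$ is $O(e^{-c\nu})$. In view of (4.7) and Lemma 4.2, it remains only to prove that

$$\int_{\mathcal B}\tilde p\,dt\ge1-Ch^{s+1}. \tag{4.9}$$

This inequality does not involve $\eta$, so we may choose $\eta=\nu^{-s-1}$. On the event of Lemma 3.7, Lemma 3.8 shows that $|z_\varepsilon(F^\nu_{\eta,j})-z^*|<r_0$ when $\varepsilon$ is small and then $j$ is large. By Fatou's lemma,

$$\liminf_{\varepsilon\to0}\,\liminf_j\int_{\mathcal B}p_j\,dt\ge1-Ch^{s+1}.$$

On the other hand, the $p_j$ are bounded on $\mathcal B$ uniformly in $j$, because $k$ and the $E\Delta_\gamma$ are bounded. We may therefore integrate (4.8) over $\mathcal B$ to bound $\limsup_j\int_{\mathcal B}p_j\,dt$. With our choice of $\eta$, the last term of (4.8) has an exponentially small integral. Letting $\varepsilon\to0$ gives (4.9). □

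The proof gives a recipe for the polynomials. To write out the first two, let $H'[a]$ and $\Sigma'[a]$ be the derivatives of $H(\cdot)$ and $\Sigma(\cdot)$ at $x^*$ in the direction $a$. Let $J[\theta]$ be the value at $x^*$ of the limit, in the sense of Assumption 3.3, of the matrices

$$E\{\theta\cdot(\nabla f^j(x,\xi)-\lambda(x))\ \nabla^2f^j(x,\xi)\}.$$

**PROPOSITION 4.5.** *The polynomials of Theorem* 4.4 *satisfy $R_0=\det(HB+D)$ and $R_l(-a,-b,B,D)=(-1)^lR_l(a,b,B,D)$. If $s\ge1$, then with $y=Ha+b$ and $\theta=\Sigma^{-1}y$,*

$$\begin{aligned}R_1={}&R_0\big[\tfrac12\theta\cdot\Sigma'[a]\theta-\tfrac12\operatorname{tr}(\Sigma^{-1}\Sigma'[a])-\tfrac12\theta\cdot H'[a]a-P_1(x^*,y)\big]\\&+\operatorname{tr}\big(\operatorname{adj}(HB+D)\,(H'[a]-J[\theta])\,B\big).\end{aligned}$$

PROOF. The function $G$ is defined for small $h$ of either sign. It is unchanged when $(h,a,b)$ is replaced by $(-h,-a,-b)$, and this gives the parity.

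By (3.5), up to $O(h^2)$ only the sequences $\gamma=(1,\dots,1)$ contribute, with $c_\gamma=1/r!$ and $\sigma_r=1$. By (4.5), the terms of (4.4) with $\alpha=0$ add up to

$$\det(H(x)B+D)\,\varphi_{\Sigma(x)}(y_h)\,(1-hP_1(x,y_h))+O(h^2),$$

where $y_h=y+\frac h2H'[a]a+O(h^2)$. Since $EU=0$, the terms with $|\alpha|=1$ add up to

$$-h\varphi_\Sigma(y)\sum_{r\ge1}\frac r{r!}\Delta_{[r]}(J[\theta],H,\dots,H)+O(h^2).$$

By (4.5) again, the last sum is the derivative of $A\mapsto\det(AB+D)$ at $H$ in the direction $J[\theta]$. Differentiating at $h=0$ gives the formula. □

For the regression quantiles of Example 2.1, the formula in the proof of Proposition 3.4 gives

$$J[\theta]=(\tfrac12-\tau)E\{(\theta\cdot Z)ZZ^T\psi(Z\cdot x^*\mid Z)\}+(\theta\cdot w^*)H.$$

Thus the curvature of a kink is weighted by the average of the gradients on its two sides. By (3.5), minors of order 2 or more, such as the one carried by the vertex in the planar case of Example 2.2, do not enter before $R_2$.

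## 5. Active constraints and multipliers

For linear constraints the functions in (4.1) can be taken independent of $\nu$. Let $g=\Psi_S$, where $S$ is a polyhedron on which $x^*$ minimizes $Ef_0$. Let

$$\mathcal K=\{a\in T_S(x^*)\mid w^*\cdot a=0\}$$

be the critical cone, where $T_S(x^*)$ is the tangent cone, and let $\mathcal K^\circ$ be its polar. For a face $F$ of $\mathcal K$, let $\Pi_F$ be the orthogonal projection on the span of $F$, and let $F'=\mathcal K^\circ\cap F^\perp$. The set $F\times F'$ has dimension $n$. Define $\Lambda_l$ as the sum, over the faces $F$, of the signed measures on $F\times F'$ with Lebesgue densities

$$\varphi_\Sigma(Ha+b)\,R_l(a,b,\Pi_F,I-\Pi_F).$$

**THEOREM 5.1.** *In this setting, under Assumptions* 3.1, 3.2 *and* 3.3,

$$\mu\big(\sqrt\nu(x^\nu-x^*,w^\nu-w^*)\in A\big)=\sum_{l=0}^s\nu^{-l/2}\Lambda_l(A)+O(\nu^{-(s+1)/2}), \tag{5.1}$$

*uniformly over the Borel sets $A\subset R^{2n}$. Moreover:*

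(i) *The probability that $x^\nu$ has any given set of active constraints has an expansion in powers of $\nu^{-1/2}$, with the same remainder.*

(ii) *If the constraints active at $x^*$ have linearly independent gradients, the centered and rescaled joint law of $x^\nu$ and the Lagrange multipliers has such an expansion in total variation.*

(iii) *If $s\ge1$ and $\mathcal K$ is a subspace, then $\Lambda_0$ is Gaussian. It approximates the left side of* (5.1) *with error $O(1/\nu)$, uniformly over the Borel sets with $A=-A$.*

PROOF. Near the origin, the graph of $\partial\Psi_S$ translated by $-(x^*,w^*)$ coincides with the graph of $\partial\Psi_{\mathcal K}$ [Dontchev and Rockafellar (2009), Lemma 2E.4]. So $a(t)$ is the projection of $t$ on $\mathcal K$ for $|t|\le c\sqrt\nu$, where $c$ now depends on $S$. By the argument for (4.3), using this projection for all $t$ changes the integrals in (4.6) by $O(e^{-c\nu})$.

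The cones $F+F'$ partition $R^n$ up to a null set, and on each of them the projection equals $\Pi_F$. This proves (5.1).

Near $x^*$, the points with a given active set form the translate by $x^*$ of a fixed cone, possibly empty. This gives (i). Under the hypothesis of (ii), the Lagrange multipliers are a fixed linear function of $w^\nu$ whenever $x^\nu$ is near $x^*$, and (ii) follows.

In case (iii) there is only one face, and $R_0$ is constant, so $\Lambda_0$ is Gaussian. By Proposition 4.5, $R_1$ is odd, and hence $\Lambda_1(A)=0$ for symmetric $A$. □

Strict complementarity is not required in (5.1), (i) or (ii). Part (iii) includes the unconstrained case. There, under the three assumptions with $s=1$, the usual confidence ellipsoid built from $H$ and $\Sigma$ has coverage error $O(1/\nu)$, even if the criterion has kinks.
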